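# Detecting Influential Users from Unpredictable Action Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a member of a social network acts and many others follow, she may have caused their actions, or all of them may be responding to something unobserved. We show that time stamps can separate these explanations for one user in one cascade. We make two assumptions: an action has no effect before it happens, and its time has a bounded density given what the audience would have done without it. The audience's behavior is otherwise arbitrary, and ties may be symmetric.

We measure the causal effect of the action on the audience's adoption rate at lags between $\delta$ and $w$. Let $L=\ln(w/\delta)$, and fix the density bound and the allowed miss probability. The effect, averaged over lags on a logarithmic scale, can be estimated to within $O(1/L)$. An effect of at least $\epsilon$ at all these lags can be detected with false-alarm probability $\exp(-\Omega(\min\{\epsilon^2L^2,L\}))$, once $\epsilon L$ exceeds a constant. For small $\epsilon$ and large audiences we prove matching lower bounds. These also determine, up to constant factors, how many cascades are needed to find one influential user among many weak ones.

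As an application, consider a monotone diffusion with bounded rates on an unknown network of $n$ users. Suppose that a bounded number of hubs each raise the average rate by a constant, and that everyone else directly affects at most $n^{1/10}$ users. Then, with high probability, three cascades identify the hubs that act in all three, however the hidden environment varies over time.

**Keywords:** Social influence, Social networks, Confounding, Change points

## 1. INTRODUCTION

A firm that seeds a product with selected users needs to know whose actions *cause* further actions. A record of who acted before whom does not settle this. A user may precede a wave of adoptions only because she and her friends follow the same news. For this reason, influential users are often identified through randomized experiments [3].

Anagnostopoulos, Kumar, and Mahdian [2] proposed using time stamps instead. Their shuffle test addresses a network as a whole, and its guarantee requires that activation times be i.i.d. in the absence of influence. They left open how to quantify influence, how to handle influence and confounding together, what to do with symmetric ties, and how to find an influential node from the spread of an action. Shalizi and Thomas [13] then showed that latent homophily and contagion are generically confounded. Later work restricts the latent dynamics [16] or gives sensitivity bounds [6].

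The search for individual nodes has advanced mainly in epidemic models without confounding. Mossel and Sridhar [10] used second differences of the infection curve to find nodes of degree $n^a$, $a>3/4$, from a constant number of cascades. Brandenberger, Mossel, and Sridhar [4] reached $a>1/2$, and Sridhar and Ghosh [14] treated recurrent infections. The method of [4] predicts the counterfactual curve by polynomial extrapolation, so it needs a background that is smooth apart from separated jumps. A hidden environment need not be smooth. It can also produce jumps of its own, at every time scale.

**Our contributions.** We replace assumptions about the background by an assumption about the user: the exact moment of her action is unpredictable. This holds in every continuous-time diffusion with bounded activation rates. Write $L$ for the logarithm of the ratio between the longest and shortest lags examined, and $\epsilon$ for the size of the effect across those lags. Fix the unpredictability constant and the miss probability. For small $\epsilon$ and large audiences, a single action gives three regimes.

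- If $\epsilon\ll1/L$, no test can detect the effect.
- If $1/L\ll\epsilon\ll1/\sqrt L$, the best false-alarm probability is $\exp(-\Theta(\epsilon^2L^2))$.
- If $\epsilon\gg1/\sqrt L$, it is $\exp(-(1-o(1))L)$.

For example, in a monotone diffusion with bounded rates, a user who raises the rates of her $d$ followers by a constant can be recognized from one action with false-alarm probability $\mathrm{polylog}(d)/d$. We also obtain tight bounds on the number of cascades needed to find an unknown influential user. To our knowledge, these are the first guarantees of this kind for an arbitrary background. The comparison with [4, 10] involves a trade: in their unconfounded model, much weaker hubs can be found.

Several ingredients come from earlier work. Comparing a true event with placebo locations is standard [9]. That comparison gives validity but no power guarantee, since many locations might resemble the true one. Drucker [8] and Qiao and Valiant [12] showed that an arbitrary bounded sequence can be predicted over a random window with error of order $1/\sqrt L$, and one of our hard instances resembles the tree construction in [12]. Our main new tool is an exponential inequality of Chang–Wilson–Wolff type [5] whose variance term looks *only at the past*. This feature allows the response to an action to have any shape.

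**Organization.** Section 2 defines the model. Section 3 gives an estimator and two tests, and Section 4 proves that they are optimal. Section 5 uses the tests to find influential nodes.

## 2. MODELS OF INDIVIDUAL INFLUENCE

Fix a user $u$ and an *audience* of $n$ other users. The audience can be her followers or, if the network is unknown, everyone else. Let $\tau$ be the time at which $u$ acts. We evaluate her only if $\tau\in[0,1]$.

Let $F(t)$ be the fraction of the audience active by time $t$. Let the *baseline* $F^0(t)$ be the fraction that would have been active had $u$ never acted. Both are random, nondecreasing, right-continuous functions from $\mathbb R$ to $[0,1]$. We observe $\tau$ and $F$, but not $F^0$.

**Assumptions.** An *instance* is any joint distribution of $(F^0,F,\tau)$ with the following properties, where $K\ge1$ is known and $|B|$ denotes Lebesgue measure.

1. *No anticipation.* $F(t)=F^0(t)$ for $t\le\tau$.
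2. *Unpredictability.* $\Pr(\tau\in B\mid F^0)\le K|B|$ for every Borel set $B\subseteq[0,1]$.

The first assumption is familiar from duration analysis [1]. The second allows $\tau$ to depend on the entire baseline, including its future. Some such condition is necessary, since otherwise any observation is explained by $F^0=F$.

**Influence.** Fix lags $0<\delta<w\le1$ with $w/\delta=2^J$ for an integer $J$, and put $L=\ln(w/\delta)$. The effect of $u$ at lag $s$ is

$$D(s)=\frac{F(\tau+s)-F^0(\tau+s)}{s}.$$

It includes indirect effects. We call $u$ *$\theta$-weak* if $\tau\in[0,1]$ and $D(s)\le\theta$ for all $s\in[\delta,w]$. We call her *$\theta$-strong* if $\tau\in[0,1]$ and $D(s)\ge\theta$ for all such $s$.

A test is given $\theta\ge0$ and $\epsilon>0$. Its *false-alarm probability* is the probability that $u$ is $\theta$-weak and the test fires. Its *miss probability* is the probability that $u$ is $(\theta+\epsilon)$-strong and the test does not fire.

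**The rate model.** Our main example is the following. First an arbitrary random environment determines the network and measurable rates $h_v(t,S)\in[0,K]$. Everyone starts inactive. During $[0,2]$, an inactive user $v$ acts at rate $h_v(t,S)$, where $S$ is the current active set. Concretely, each user has an independent Poisson clock of rate $K$, and each ring carries a uniform mark in $[0,K]$. The user acts at the first ring whose mark is at most her current rate. The baseline process $S^0_t$ is obtained by deleting the clock of $u$.

No anticipation holds almost surely. Given the environment and the other clocks, $\tau$ has hazard $h_u(t,S^0_{t-})\le K$, so unpredictability holds as well. The model allows homophily, external shocks, and mutual influence together, with no regularity in $t$.

## 3. METHODOLOGY

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. For a bounded Borel function $f$ and an interval $I$, define

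$$X_s(f,x)=\frac{f(x+s)-2f(x)+f(x-s)}{s},\qquad \omega(f,I)=\sup_{y,z\in I}\Big|f(y)-2f\big(\tfrac{y+z}2\big)+f(z)\Big|.$$

Thus $X_s$ is the adoption rate just after $x$ minus the rate just before, which is the statistic used in [10]. The *past roughness* and the *two-sided roughness* are

$$b_s(f,x)=\frac{\omega(f,[x-s,x])}{s},\qquad r_s(f,x)=\frac{\omega(f,[x-s,x+s])}{s}.$$

These suprema are universally measurable, and both $|X_s|$ and $b_s$ are at most $r_s$. No anticipation gives

$$X_s(F,\tau)=X_s(F^0,\tau)+D(s),\qquad b_s(F,\tau)=b_s(F^0,\tau).\tag{1}$$

Fix an error probability $\eta\in(0,1)$ and set $M=C_1K/\eta$, where $C_1$ is the constant in Lemma 2.

### 3.1 Measuring influence

No single lag is reliable, because the baseline may oscillate at exactly that scale. We therefore average over scales:

$$\bar D=\frac1L\int_\delta^wD(s)\frac{ds}s,\qquad \hat D=\frac1L\int_\delta^wX_s(F,\tau)\frac{ds}s.$$

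**THEOREM 1.** *In every instance, $\Pr(\tau\in[0,1]\text{ and }|\hat D-\bar D|>M/L)\le\eta$.*

PROOF. Call $x$ *typical* for $f$ if

$$\Big|\int_\delta^wX_s(f,x)\frac{ds}s\Big|\le M\quad\text{and}\quad\int_0^\infty r_s(f,x)^2\frac{ds}s\le M^2.\tag{2}$$

Lemma 2 below and unpredictability give

$$\Pr(\tau\in[0,1]\text{ and }\tau\text{ is not typical for }F^0)\le\eta.\tag{3}$$

When $\tau$ is typical, (1) gives $|\hat D-\bar D|\le M/L$. □

The lemma is essentially classical. It combines the Calderón–Zygmund argument [15] with a square-function estimate of Dorronsoro [7]. We prove the form that we need.

**LEMMA 2.** *There is an absolute constant $C_1$ such that, for every nondecreasing right-continuous $f:\mathbb R\to[0,1]$ and every $M>0$, condition (2) holds outside a set of measure $C_1/M$.*

PROOF. It suffices to prove (2) with $CM$ in place of $M$, and then rescale $M$.

Let $\mu=df$. Consider the maximal dyadic intervals $Q=(a,b]$ with $\mu(Q)>M|Q|$. Their total length is at most $1/M$, and each has $\mu(Q)\le2M|Q|$. Outside their union, $\mu$ has density at most $M$. Spreading the mass of each $Q$ uniformly over $Q$ gives a decomposition $f=f_1+f_2$. Here $f_1$ is Lipschitz with $\|f_1'\|_2^2\le2M$. The function $f_2$ vanishes outside the intervals, and $|f_2|\le2M|Q|$ on $Q$.

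We first treat $f_2$. Put $d_Q=\mathrm{dist}(x,Q)$ and $V(x)=\sum_Q|Q|^2/d_Q^2$. The integral of $V$ outside the tripled intervals $3Q$ is at most $2/M$. Hence, except on a set of measure $5/M$, we have $f_2(x)=0$ and $V(x)\le1$. At such points,

$$\int_0^\infty|X_s(f_2,x)|\frac{ds}s\le\int\frac{|f_2(y)|}{(y-x)^2}\,dy\le2M.$$

Also $r_s(f_2,x)\le(8M/s)\sup\{|Q|:d_Q\le s\}$, which gives $\int_0^\infty r_s(f_2,x)^2\,ds/s\le32M^2V(x)\le32M^2$.

Now consider $f_1$. The function $X_s(f_1,\cdot)$ is obtained from $f_1'$ by a Fourier multiplier of modulus $2(1-\cos s\xi)/(s|\xi|)$. This modulus and its square have integrals against $ds/s$ that are finite and independent of $\xi\neq0$. By Plancherel's theorem,

$$\Big\|\int_\delta^wX_s(f_1,\cdot)\frac{ds}s\Big\|_2^2\le CM,\qquad\int_0^\infty\|X_s(f_1,\cdot)\|_2^2\frac{ds}s\le CM.$$

Let $x+c_{ji}s$, for $1\le i\le2^j$, be the midpoints of the $2^j$ equal parts of $[x-s,x+s]$. Starting from the chord of $f_1$, recover $f_1$ by successive midpoint interpolation. Each step changes the interpolant by at most half the largest second difference at that level. Since $\omega$ is at most four times the distance from the chord,

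$$r_s(f_1,x)\le2\sum_{j\ge0}2^{-j}\max_i|X_{2^{-j}s}(f_1,x+c_{ji}s)|.$$

Bound each maximum by the square root of the sum of squares. The norm of $r_s(f_1,x)$ in $L^2(dx\,ds/s)$ is then at most $2\sum_j2^{-j/2}\sqrt{CM}$. By Markov's inequality, $f_1$ satisfies (2) outside a set of measure $C/M$. The triangle inequality finishes the proof. □

### 3.2 The mirror test

Screening many users requires very small false-alarm probabilities. The statistic $\hat D$ does not provide them, since one burst in the baseline can make it large. The *mirror test* limits the contribution of each scale and charges for roughness in the past.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$ and $A=6144$. Set

$$\lambda=\min\Big\{\frac1{2\epsilon},\frac{\epsilon L}{4(A+1)M^2}\Big\},$$

$$T=\int_\delta^w\Big[\psi\big(\lambda(X_s(F,\tau)-\theta)\big)-A\,\psi\big(\lambda b_s(F,\tau)\big)^2\Big]\frac{ds}s.$$

The test fires if $T\ge\lambda\epsilon L/2$. Additional adoptions after $\tau$ can only increase $T$. A penalty based on two-sided roughness would lose this property.

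#### 3.2.1 Theoretical analysis

**THEOREM 3.** *Suppose $\epsilon L\ge4M$. In every instance, the mirror test has miss probability at most $\eta$ and false-alarm probability at most*

$$CK\exp\big(-c\min\{\epsilon^2L^2/M^2,\ L\}\big).$$

PROOF. Suppose $u$ is $(\theta+\epsilon)$-strong and $\tau$ is typical for $F^0$. For $a\le1/2$ and all $y$,

$$\psi(a+y)\ge a+y-(y-\tfrac12)_+\ge a+y-y^2.$$

Apply this with $a=\lambda\epsilon$ and $y=\lambda X_s(F^0,\tau)$. By (1), (2), and the monotonicity of $\psi$,

$$T\ge\lambda\epsilon L-\lambda M-(A+1)\lambda^2M^2\ge\lambda\epsilon L/2.$$

The miss bound now follows from (3).

For false alarms, define

$$\Phi(f,x)=\int_\delta^w\big[\psi(X_s(f,x))-A\,\psi(b_s(f,x))^2\big]\frac{ds}s.$$

If $u$ is $\theta$-weak, then (1) gives $T\le\Phi(\lambda F^0,\tau)$. Condition on $F^0$ and apply unpredictability, Lemma 4 below, and Markov's inequality. The false-alarm probability is at most $CKe^{-c\lambda\epsilon L/2}$, which is the stated bound. □

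**LEMMA 4.** *There are absolute constants $c,C>0$ such that every bounded Borel function $f$ satisfies $\int_0^1e^{c\Phi(f,x)}\,dx\le C$.*

PROOF. We bet on the successive digits of $x$ in a random grid. Exponential martingales underlie the inequality of [5], and averaging over grids follows Petermichl [11]. The new step is a second bet, which exchanges two-sided roughness for past roughness.

*The bets.* Let $g_1$ and $g_2$ take the values $(-1,1,1,-1)$ and $(1,0,0,-1)$ on the four quarters of $[0,1)$. For a cell $I=[a,a+\ell)$, put

$$p=\psi\Big(\frac{f(a)-2f(a+\ell/2)+f(a+\ell)}{\ell}\Big),\qquad q=\psi\Big(\frac{4\,\omega(f,[a-\ell/4,\,a+\ell/2])}{\ell}\Big)^2.$$

For $x\in I$, write $U=(x-a)/\ell$ and define

$$y_I(x)=\kappa\,p\,g_1(U)+\tfrac14\,q\,g_2(U),\qquad\kappa=\tfrac1{128}.$$

The function $y_I$ is constant on each quarter of $I$, has mean zero on $I$, and satisfies $|y_I|\le1/2$.

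Choose $\ell_0\in(w/4,w]$ with $\ln\ell_0$ uniformly distributed. Take a uniformly shifted grid with cells of length $\ell_0$, and subdivide the cells repeatedly into quarters. Let $W(x)$ be the product of $1+y_I(x)$ over all cells $I\ni x$ of length at least $\delta$. Integrating from the finest level to the coarsest shows that $W$ has mean one on each top cell. Hence $\int_0^1W\le3$.

For fixed $x$ and $\ell_0$, the relative position of $x$ in its cell is uniform at every level. Let $G_\ell(x)$ be the mean of $\ln(1+y_I(x))$ when $I=[x-U\ell,x+(1-U)\ell)$ and $U$ is uniform. Jensen's inequality over the choice of grid gives

$$\int_0^1\exp\Big(\frac1{\ln4}\int_\delta^wG_\ell(x)\frac{d\ell}\ell\Big)dx\le3.\tag{4}$$

It remains to bound $G_\ell(x)$ from below. Fix $x$, and write $X_s=X_s(f,x)$, $R_s=\psi(r_s(f,x))^2$, and $B_s=\psi(b_s(f,x))^2$. We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $y_I^2\le2\kappa^2p^2+q|g_2|/8$ and $p^2\le R_\ell$. These give

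$$\ln(1+y_I(x))\ge\kappa pg_1(U)-2\kappa^2R_\ell+\tfrac18q\,\mathbf 1_{U<1/4}-\tfrac38q\,\mathbf 1_{U\ge3/4}.\tag{5}$$

*The second bet.* If $U<1/4$, the interval defining $q$ contains $[x-\ell/4,x+\ell/4]$, so $q\ge R_{\ell/4}$. If $U\ge3/4$, that interval lies in $[x-2\ell,x]$, so $q\le64B_{2\ell}$. The last two terms of (5) therefore have mean at least $R_{\ell/4}/32-6B_{2\ell}$.

*The first bet.* Let $\tilde p$ be the argument of $\psi$ in the definition of $p$. Define

$$\sigma(t)=g_1(t)-2g_1(\tfrac12+t)\mathbf 1_{t<1/2}.$$

Its values on the quarters of $[0,1)$ are $(-3,3,1,-1)$. Thus $\int\sigma=0$, $\int t\sigma=1/8$, and $\int t|\sigma|=3/4$. Changing variables in the three terms of $\tilde p$, and using the symmetry of $g_1$, gives

$$\int_0^1\tilde p\,g_1\,dU=\frac1\ell\int_0^1\big(f(x+t\ell)+f(x-t\ell)\big)\sigma(t)\,dt=\int_0^1t\sigma(t)X_{t\ell}\,dt.$$

We claim that

$$\int_0^1p\,g_1\,dU\ge\int_0^1t\sigma(t)\psi(X_{t\ell})\,dt-3R_\ell.\tag{6}$$

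If $r_\ell>1$, then $R_\ell=1$ and the two integrals differ by at most $7/4$. If $r_\ell\le1$, then $p=\tilde p$. Moreover $|tX_{t\ell}|\le r_\ell$, so $\psi$ changes $X_{t\ell}$ only when $t<r_\ell$. The resulting error is at most $3r_\ell^2=3R_\ell$. This proves (6).

*Summing over scales.* Since $3\kappa+2\kappa^2\le1/32$, we have shown that

$$G_\ell(x)\ge\kappa\int_0^1t\sigma(t)\psi(X_{t\ell})\,dt+\frac{R_{\ell/4}-R_\ell}{32}-6B_{2\ell}.$$

For a function bounded by one, replacing its argument $\ell$ by $t\ell$ changes its integral against $d\ell/\ell$ on $[\delta,w]$ by at most $2|\ln t|$. In particular, the terms in $R$ cancel up to a constant, and

$$\int_\delta^wG_\ell(x)\frac{d\ell}\ell\ge\int_\delta^w\Big[\frac{\psi(X_s)}{1024}-6B_s\Big]\frac{ds}s-C=\frac{\Phi(f,x)}{1024}-C.$$

Substituting this into (4) proves the lemma. □

### 3.3 The corner test

For larger effects, a second test attains the best constant in the exponent. Put $s_j=2^{-j}w$. For $0\le j<J$, say that scale $j$ *passes* if

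$$b_{2s_j}(F,\tau)<\epsilon/8\quad\text{and}\quad X_s(F,\tau)\ge\theta+\epsilon/2\ \text{ for all }s\in[s_{j+1},s_j].$$

The *corner test* fires if at most $k=\lceil400M^2/\epsilon^2\rceil$ scales fail.

**THEOREM 5.** *Suppose $k\le J$. In every instance, the corner test has miss probability at most $\eta$ and false-alarm probability at most*

$$2K\,\frac\delta w\Big(\frac{2eJ}k\Big)^k.$$

*For fixed $K$ and $\eta$, with $\epsilon\le1$ and $\epsilon^2L\to\infty$, this bound is $(\delta/w)^{1-o(1)}$. If $\epsilon$ is also fixed, it is $(\delta/w)L^{O(1)}$.*

PROOF. Suppose $\tau$ is typical for $F^0$, and write $r_s=r_s(F^0,\tau)$. If $r_{2s_j}\ge\epsilon/8$, then $r_s\ge\epsilon/16$ throughout $[2s_j,4s_j]$. By (2), this happens for at most $256M^2/(\epsilon^2\ln2)\le k$ indices $j$.

At every other index, $b_{2s_j}<\epsilon/8$ and $|X_s(F^0,\tau)|\le4r_{2s_j}<\epsilon/2$ on $[s_{j+1},s_j]$. By (1), these scales pass whenever $u$ is $(\theta+\epsilon)$-strong. The miss bound follows from (3).

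Call $x$ a *$j$-corner* of $f$ if $b_{2s_j}(f,x)<\epsilon/8$ and $X_s(f,x)\ge\epsilon/2$ on $[s_{j+1},s_j]$. If $u$ is $\theta$-weak and scale $j$ passes, then $\tau$ is a $j$-corner of $F^0$. Cover $[0,1]$ by at most $2/w$ intervals of length $w$. Lemma 6 and unpredictability give the false-alarm bound. The asymptotic forms follow because $k=o(J)$ in the first case and $k$ is constant in the second. □

**LEMMA 6.** *Let $1\le k\le J$. In a closed interval of length $w$, the points that are $j$-corners of $f$ for all but at most $k$ indices $j<J$ can be covered by $(2eJ/k)^k$ intervals of length $\delta$.*

PROOF. Suppose $x<x'$ are $j$-corners and $s=x'-x\in[s_{j+1},s_j]$. Then $[x-s,x+s]\subseteq[x'-2s_j,x']$, and so

$$b_{2s_j}(f,x')\ge\frac{sX_s(f,x)}{2s_j}\ge\frac\epsilon8.$$

This is a contradiction. Hence the $j$-corners in an interval of length $s_j$ lie in a single interval of length $s_{j+1}$.

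Let $Z(j,i)$ be the largest number of intervals of length $\delta$ needed to cover those points of an interval of length $s_j$ that fail at most $i$ of the indices $j,\dots,J-1$. The $j$-corners need one interval at the next scale. The remaining points need two, and have used one failure. Therefore

$$Z(j,i)\le Z(j+1,i)+2Z(j+1,i-1),$$

with $Z(J,i)=1$ for $i\ge0$ and $Z(j,-1)=0$. Induction gives $Z(0,k)\le\sum_{i\le k}\binom Ji2^i\le(2eJ/k)^k$. □

## 4. LOWER BOUNDS

We now show that these guarantees are tight. The lower bounds hold even when $\tau$ is uniform and independent of the baseline, and even for tests that see every individual time stamp.

**THEOREM 7.** *There is an absolute constant $\epsilon_0\in(0,1]$ such that the following holds for $\theta=0$, $K=1$, $\epsilon\le\epsilon_0$, and $n\ge C/(\epsilon\delta)^2$. If a test has miss probability at most $1/4$ in every instance, then in some instance its false-alarm probability is at least*

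$$\max\Big\{\tfrac14e^{-C\epsilon^2L^2},\ \frac\delta{8w}\Big\}.$$

*If $\epsilon L\le c$, its false-alarm probability exceeds $1/2$ in some instance. In that case, no estimator of $\bar D$ has error below $\epsilon/2$ with failure probability at most $1/4$ in every instance.*

### 4.1 Generative models

The hard instances use a logistic response, as in [2], with an intercept that varies over time. Let $\tau$ be uniform on $[0,1]$, and round it up to a multiple $\bar\tau$ of $\delta/4$. For each nonnegative multiple $z$ of $\delta/4$, let $\chi_z$ be the indicator of $[z,z+w)$.

Starting at time zero, audience members act independently at rate

$$\varphi\big(\beta(t)+\alpha\chi_{\bar\tau}(t)\big),\qquad\varphi(y)=\frac{e^y}{1+e^y},$$

where $0<\alpha\le1$ and the random function $\beta$ is independent of $\tau$. Each member acts when her integrated rate reaches her own standard exponential threshold. The baseline uses the same thresholds and omits $\alpha\chi_{\bar\tau}$. In the corresponding *null instance*, $F=F^0$. Both instances satisfy our assumptions with $K=1$. We use two choices of $\beta$.

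**The Gaussian environment.** Divide time into blocks of length $w$. Take the indicators of these blocks, together with the $\pm1$ Haar functions on their dyadic subintervals of lengths $w,w/2,\dots,\delta/2$. There are $J+3$ levels in all. Let $\beta$ be the sum of these functions with independent $\mathcal N(0,1/(J+3))$ coefficients.

**The Poisson environment.** Let $\beta=\alpha\sum_zP_z\chi_z$, where the $P_z$ are independent Poisson variables of mean $\nu=\delta/(4w)\le1/8$.

In both environments, $\mathrm E|\beta(t)|\le1$ for every $t$.

### 4.2 Theoretical analysis

PROOF OF THEOREM 7. Choose $\alpha=C\epsilon$ as in Lemma 8 below. In the instance with influence, the test then fires with probability at least $0.9-0.25=0.65$. Let $p$ be its firing probability in the null instance.

The audience's times are generated from the argument of $\varphi$ by the same rule in both instances. We may therefore assume that the test is given $\tau$ and all the coefficients of that argument.

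In the Gaussian environment, $\chi_{\bar\tau}$ has at most two nonzero coefficients per level, each of magnitude at most one. The Kullback–Leibler divergence from the null is therefore at most

$$\alpha^2(J+3)^2\le C\epsilon^2L^2.\tag{7}$$

By data processing, the divergence is at least $\frac12\ln(1/p)-\ln2$. This gives the first bound.

If $\epsilon L\le c$, Pinsker's inequality bounds the total variation distance by $0.1$, so $p\ge0.55$. An estimator with the stated accuracy, thresholded at $\epsilon/2$, would give a test with both error probabilities at most $1/4$. So no such estimator exists.

In the Poisson environment, influence adds one to the coefficient at $\bar\tau$. With probability at least $1-\nu$ the resulting coefficient equals one, and the likelihood ratio is then $1/\nu$. Hence $p\ge\nu(0.65-\nu)\ge\delta/(8w)$. □

For later use, the divergence from the null in the Poisson environment is at most

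$$\mathrm E\ln\frac{P_z+1}\nu\le\ln(1+1/\nu)\le CL.\tag{8}$$

**LEMMA 8.** *For suitable absolute constants, if $\epsilon\le\epsilon_0$, $\alpha=C\epsilon$, and $n\ge C/(\epsilon\delta)^2$, then in either environment $u$ is $\epsilon$-strong with probability at least $0.9$.*

PROOF. By the one-sided Hardy–Littlewood inequality, the set of $x\in[0,1]$ with $\sup_{s\le1}s^{-1}\int_x^{x+s}|\beta|>40$ has measure at most $\frac1{40}\int_0^2|\beta|$. So $\tau$ avoids this set with probability at least $0.95$.

Suppose it does, and take $s\in[\delta,w]$. Then $|\beta|\le160$ on at least three quarters of $[\tau,\tau+s]$. Also $\chi_{\bar\tau}=1$ on at least three quarters of this interval. Influence therefore raises the integrated rate by at least $c\alpha s$.

Integrated rates up to time $\tau+s$ are at most $2$. Hence, given $\beta$ and $\tau$, the mean of $F(\tau+s)-F^0(\tau+s)$ is at least $e^{-2}c\alpha s$. Choose $\alpha$ to make this $2\epsilon s$, and choose $\epsilon_0$ so that $\alpha\le1$.

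By the Dvoretzky–Kiefer–Wolfowitz inequality, both curves are uniformly within $\epsilon\delta/2$ of their conditional means, except with probability $4e^{-n\epsilon^2\delta^2/2}\le0.05$. On the remaining event, $D(s)\ge\epsilon$ throughout $[\delta,w]$. □

## 5. FINDING INFLUENTIAL NODES

### 5.1 The number of cascades

Suppose there are $N\ge4$ candidates, each with an audience, and we observe $m$ independent cascades. Every candidate satisfies the two assumptions in every cascade. One unknown candidate $u^*$ is $\epsilon$-strong with probability at least $0.9$ in each cascade. The others are $(\epsilon/2)$-weak whenever they act in $[0,1]$.

**THEOREM 9.** *Fix $K$ and let $\epsilon\le\epsilon_0$. The following statements hold in the worst case over such systems. The upper bounds hold for all audience sizes, and the lower bounds use audiences of size at least $C/(\epsilon\delta)^2$.*

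*(a) If $\epsilon L$ exceeds a constant depending on $K$, the number of cascades necessary and sufficient to identify $u^*$ with probability $3/4$ is*

$$\Theta_K\Big(1+\frac{\ln N}{\min\{\epsilon^2L^2,\ L\}}\Big).$$

*(b) Suppose $m$ is fixed, $\epsilon^2L\to\infty$, and $(\ln N)/L$ tends to a non-integer $\rho$. The probability that $u^*$ is $\epsilon$-strong in all $m$ cascades but is not identified can be made to tend to zero if and only if $m>\rho$.*

PROOF. For the upper bounds, run the tests with threshold $\theta=\epsilon/2$ and gap $\epsilon/2$. Write $\mathcal E=\min\{\epsilon^2L^2,L\}$.

In (a), use the mirror test with $\eta=0.1$, and output a candidate for whom it fires in at least half the cascades. In each cascade it fires for $u^*$ with probability at least $0.8$, so $u^*$ qualifies with probability at least $1-e^{-cm}$. Any other candidate qualifies with probability at most $(4p)^{m/2}$, where $p$ is the bound in Theorem 3. When $\epsilon L$ is large enough, $4p\le e^{-c_K\mathcal E}$. A union bound over the candidates gives the result.

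In (b), use the corner test, with $\eta\to0$ slowly enough that $k=o(J)$. Output a candidate for whom it fires in every cascade. The error probability is at most $m\eta+Ne^{-(1-o(1))mL}$, which tends to zero if $m>\rho$.

For the lower bounds, give the candidates independent uniform action times and a common audience that contains none of them. Choose $u^*$ uniformly and let her act on the audience as in Section 4.1. The other candidates have no effect. Draw a fresh environment for each cascade.

In (a), use the environment with the smaller divergence bound. By (7) and (8), the mutual information between $u^*$ and the data is at most $Cm\mathcal E$. Fano's inequality bounds the success probability by $(Cm\mathcal E+\ln2)/\ln N$, which gives the result.

In (b), use the Poisson environment. Except with probability $m\nu$, the likelihood ratio against the null is $\nu^{-m}$. Under the null, the probabilities of the $N$ possible outputs sum to at most one. The success probability is thus at most $m\nu+\nu^{-m}/N$, which tends to zero if $m<\rho$. Yet $u^*$ is $\epsilon$-strong in all cascades with probability at least $0.9^m$. □

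### 5.2 Unknown networks

We finish with a result whose hypotheses concern the rates directly. A rate model is *monotone* if every $h_v(t,S)$ is nondecreasing in $S$. User $u$ *directly affects* $v$ if $h_v$ depends on whether $u$ is active. She has *lift* $\alpha$ if there are numbers $\alpha_v\ge0$, with average at least $\alpha$ over her audience, such that

$$h_v(t,S\cup\{u\})\ge h_v(t,S)+\alpha_v\quad\text{for all }t\text{ and all }S\not\ni u.$$

**THEOREM 10.** *Consider three cascades of a monotone rate model on $n+1$ users, with fixed $K$ and independent clocks. The three environments may be arbitrarily dependent. Take each user's audience to be everyone else.*

*Suppose that a bounded number of users, the hubs, have lift $\alpha$ in each cascade, where $\alpha\sqrt{\ln n}\to\infty$. Suppose that every other user directly affects at most $n^{1/10}$ users. Then there is an algorithm that, given only $K$, $\alpha$, and the time stamps, outputs with probability $1-o(1)$ exactly the hubs that act during $[0,1]$ in all three cascades.*

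PROOF. Condition on the environments, which makes the cascades independent. Put $\theta=0$, $\epsilon=e^{-2K}\alpha/4$, and $w=n^{-1/2}$. Choose the smallest $\delta=2^{-J}w$ with $\delta\ge24\ln n/(\epsilon n)$. Then $\delta/w=n^{-1/2+o(1)}$ and $\epsilon^2L\to\infty$. Run the corner test with $\eta\to0$ slowly enough that $k=o(J)$, and output the users for whom it fires three times.

By Lemma 11 below and Theorem 5, with probability $1-o(1)$ the test fires whenever a hub acts in $[0,1]$.

Now let $u$ be any other user. Her effect is zero up to lag $w$ unless the clock of someone she directly affects rings in $(\tau,\tau+w]$. By the strong Markov property, this has probability at most $Kn^{-2/5}$. By Theorem 5, the test fires for her in a given cascade with probability at most $Kn^{-2/5}+n^{-1/2+o(1)}$. The expected number of such users in the output is therefore $O(n^{-1/5})$. □

**LEMMA 11.** *In a monotone rate model, suppose $u$ has lift $\alpha>0$ on an audience of size $n\ge2$. Let $\epsilon=e^{-2K}\alpha/4$ and $\delta\ge24\ln n/(\epsilon n)$. The probability that $u$ acts in $[0,1]$ and is not $\epsilon$-strong is at most $n^{-2}$.*

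PROOF. Condition on the environment. Induction over the clock rings shows that the true active set always contains $S^0_t$.

Call an audience member $v$ a *witness at time $t$* if her clock rings exactly once in $[0,2]$, at time $t$, with a mark in

$$\big(h_v(t,S^0_{t-}),\ h_v(t,S^0_{t-})+\alpha_v\big].$$

This interval lies in $[0,K]$. A witness never acts in the baseline process, but she does act in the true process if $t>\tau$. So $nsD(s)$ is at least the number of witnesses in $(\tau,\tau+s]$.

Subtract $h_v(t,S^0_{t-})$ from each mark, modulo $K$. Given the ring times, the subtracted value depends only on earlier marks. The new marks are therefore i.i.d. uniform and independent of the ring times. It follows that different users become witnesses independently. The expected number of witnesses in a subinterval of $[0,2]$ of length $s$ is $e^{-2K}s\sum_v\alpha_v\ge4\epsilon ns$.

Consider the consecutive intervals of length $\delta/4$ contained in $[0,2]$. There are at most $8/\delta\le n$ of them. By the Chernoff bound, each contains at least $\epsilon n\delta/2$ witnesses, except with probability $e^{-\epsilon n\delta/8}\le n^{-3}$. Suppose they all do. For $\tau\in[0,1]$ and $s\in[\delta,w]$, the interval $(\tau,\tau+s]$ contains at least $2s/\delta$ of these intervals. It thus contains at least $\epsilon ns$ witnesses, and $D(s)\ge\epsilon$. □

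When the network is known, we can take the audience to be the $d$ followers of $u$. For fixed $K$, $\eta$, and lift, Lemma 11 permits $w=1$ and $\delta=O((\ln d)/d)$. Theorem 5 with $\theta=0$ then gives the false-alarm probability $\mathrm{polylog}(d)/d$ stated in the introduction.

## 6. CONCLUSIONS

An arbitrary environment can imitate influence at any one time scale, or around any one moment. It cannot imitate influence at most scales around most moments. An action whose time is unpredictable therefore carries evidence about its own effect, and we have determined the amount of that evidence up to constant factors in the exponent.

The results have limits. They concern effects that are present over a wide range of lags, which in practice calls for large audiences, prompt responses, and precise time stamps. They do not estimate the final size of a cascade. Our constants are large, and we have not evaluated the tests on data. It would be useful to find practical constants, to determine whether the factor $L^{O(1)}$ in Theorem 5 is necessary, and to learn how much is gained when the same unknown followers respond in every cascade.
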